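# Minimum-loss repair of weighted ordinal data sets in subquadratic time, given a subquadratic monotonicity check

Claude

*Autonomous unpublished manuscript*

## Abstract

The Antichain algorithm of Pijls and Potharst makes a data set of $n$ instances monotone with the fewest label changes, in cubic time. Modern flow algorithms reduce this to $n^{2+o(1)}$, about the cost of writing down the violation graph. This paper avoids that graph, and allows weighted instances and non-convex losses.

Suppose that any $q$ instances with binary labels can be checked for monotonicity deterministically in time $q^{2-\delta}n^{o(1)}$, where $0\le\delta\le1$. Then, for integer weights up to $W$, a repair of exactly minimum weight can be found in expected time $n^{2-\delta/32+o(1)}\log 2W$. The bound extends to arbitrary integer loss functions if the number of their jumps is added to $n$. For data with $\gamma\log n$ numeric attributes, $\gamma\ge2$ constant, no assumption is needed and the exponent is $2-1/O(\log\gamma)$. An error-free algorithm that sees the order only through such checks cannot have an exponent below $2-\delta/2$.

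## 1 Introduction

In ordinal classification, an instance that is at least as good as another on every attribute should not be in a lower class. Observed data often break this rule, and one remedy is to change some labels. The changes need not be equally harmful. A record may stand for many observations or may be especially reliable, and a move to a distant class may be worse than a move to an adjacent one. We therefore look for a monotone relabeling of minimum total loss.

Three lines of earlier work give exact solutions. The first counts changed labels. Rademaker et al. [20] solve this problem by a network flow. Pijls and Potharst [18] keep a maximum antichain of the violation graph and relabel the other instances, in time $O(n^2+|V|^3)$, where $V$ is the set of instances involved in a violation.

The second line treats other losses, again by flows or closures [10, 13, 17, 19].

The third concerns speed. Stout [22, 23] combines violation graphs with fast flow algorithms. With the algorithm of [5], this takes time $n^{2+o(1)}$ in general, and $n^{1+o(1)}$ for a fixed number of attributes. All these methods write down a network representing the order, and its size limits their speed.

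Merely *checking* monotonicity can be much cheaper. For $\gamma\log n$ attributes it takes time $n^{2-1/O(\log\gamma)}$ [1, 6, 7], by an algebraic method that builds no network. We show that a check with exponent $2-\delta$, applicable to all subsets of the data, yields an exact weighted repair with exponent $2-\delta/32+o(1)$. The dependence on the weights is logarithmic. Hence, if there are $n^{o(1)}$ classes, the same exponent suffices to minimize the number of changes and, subject to that, the total distance between old and new labels. These are the separate aims of the Antichain and Borders algorithms of [18].

The closest reduction in the literature that we know of is by Beretta et al. [2], from approximate transportation to approximate closest pairs. Our framework comes from the flow algorithms of Bernstein et al. [3, 4], whose running times are about quadratic. We borrow their use of a node order to decide how often an arc is inspected, and the hierarchy with shortcuts of [3]. Routing by multiplicative length updates follows [9, 12]. Two further ingredients take us below quadratic time. One is a neighbor structure driven by checks. The other is a system of local distance tables, which avoids traversing long paths of heavy nodes one node at a time.

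Section 2 gives the definitions. Sections 3, 4 and 5 present three building blocks, and Section 6 combines them into the Repair algorithm. Section 7 contains the main theorem, its consequences and the lower bound. Section 8 concludes.

## 2 Monotone data sets and losses

A data set $S$ has $n$ instances, a reflexive and transitive relation $\le$, and labels $f(x)\in\{1,\dots,C\}$. A labeling $f'$ is *monotone* if $x\le y$ implies $f'(x)\le f'(y)$. Giving label $j$ to $x$ incurs an integer loss $\varphi_x(j)$. An *optimal repair* is a monotone $f'$ minimizing $\sum_x\varphi_x(f'(x))$. Arithmetic on numbers of the size of the input numbers has unit cost.

**Definition 1** *Put $\Delta(x,j)=\varphi_x(j)-\varphi_x(j-1)$ for $2\le j\le C$. The pair $(x,j)$ is a falling break if $\Delta(x,j)<0$, and a rising break if $\Delta(x,j)>0$. Its weight is $|\Delta(x,j)|$.*

The losses are given as a list of $b$ breaks, of weight at most $W$. The weighted 0/1 loss charges a weight depending on $x$ whenever $f'(x)\ne f(x)$. It has $b\le2n$, whatever $C$ is.

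**Definition 2** *The pair $(x,j)$ conflicts with $(y,k)$ if $x\le y$ and $j\ge k$. The conflict graph is the bipartite graph joining each falling break to the rising breaks with which it conflicts.*

The following form of the closure reduction [17] takes the place of the antichain argument.

**Lemma 1** *If $I$ is an independent set of maximum weight in the conflict graph, then an optimal repair is given by*
$$f'(y)=\max\big(\{1\}\cup\{j\mid (x,j)\in I\text{ is falling and }x\le y\}\big).\tag{1}$$

**Proof** Say that a labeling $g$ satisfies a falling break $(x,j)$ if $g(x)\ge j$, and a rising break $(y,k)$ if $g(y)<k$. The loss of $g$ is a constant minus the weight of the satisfied breaks. If $g$ is monotone, these breaks are independent. The labeling (1) is monotone and satisfies every break in $I$. □

**Definition 3** *Let $0\le\delta\le1$. A family of data sets is $\delta$-checkable if a deterministic procedure decides in time $q^{2-\delta}n^{o(1)}$ whether any $q$ given instances, with any given labels from $\{1,2\}$, form a monotone set.*

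Taking $q=2$ shows that a comparison then costs $n^{o(1)}$. Conversely, such comparisons make any family $0$-checkable.

Put $m=2(n+b)$; we may assume that $m$ is large. The notation $\hat O$ hides factors $m^{o(1)}$, and $\log$ is binary. Let $s$ be the largest power of two not exceeding $m^{1/16}$, and $\beta$ the largest power of two not exceeding $s^{\delta/2}$. Put
$$w=s^5,\quad \rho=w/\beta,\quad K=2^{\lceil\sqrt{\log m}\rceil},\quad \kappa=6K^2,\quad \Lambda=70\ln m.$$
We shall use the inequalities $s^{-\delta}\le\beta^{-2}$, $w^3\le m/\beta$ and $\rho\ge\beta$. Our target is time $\hat O(m^2/\beta)$.

A *block test* for a relation receives two sets of at most $s$ elements. It decides whether some element of the first is related to some element of the second. We need only the following property.

**(B)** For the conflict relation, testing one pair takes time $\hat O(1)$, and a block test takes time $\hat O(s^{2-\delta})$.

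**Lemma 2** *a) Property (B) holds for $\delta$-checkable data sets.*

*b) For constant $\gamma\ge2$, it holds with $\delta=1/O(\log\gamma)$ for data sets with at most $\gamma\log n$ numeric attributes, ordered coordinatewise.*

**Proof** a) Sort the elements $(x,j)$ of both sets by $j$, putting the second set first in case of ties. Cut the sequence in half. Consider the elements of the first set in the upper half and those of the second set in the lower half. If they share an instance, there is a conflict. Otherwise give their instances labels 2 and 1, respectively; one check decides whether there is a conflict between them. Recurse on both halves. Each of the $O(\log s)$ levels costs $\hat O(s^{2-\delta})$.

b) Append $-j$ to the attributes of $x$. A block test now asks for a dominating pair between two sets of at most $s$ points in dimension $O(\gamma\log s)$. Chan [6] solves this problem in time $s^{2-1/O(\log\gamma)}$, by a deterministic reduction to Boolean orthogonal vectors. For the latter problem we use the deterministic algorithm of [7]. □

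In Sections 3–5, $\Gamma$ is a directed graph with at most $m$ nodes, whose arc relation admits tests as in (B). Each node $v$ has a capacity $c(v)$, a power of two between 1 and $m$. For a set $H$ of arcs and a set $R$ of nodes, $\partial_HR$ denotes the set of nodes outside $R$ entered by an arc of $H$ from $R$.

## 3 The Lists algorithm

Let $P$ and $Q$ be sets of at most $\ell$ nodes, where $\ell\ge w$. Nodes of $P$ are deleted one at a time, and those remaining are called *live*. For each $v\in Q$ we keep a list of live in-neighbors of $v$. A deleted node is removed from all lists.

As in [25], blocks with a negative test are skipped. Split $P$ into at most $\lceil\ell/s\rceil$ chunks of at most $s$ nodes. Each $v\in Q$ has a cursor, initially at the first chunk. A node of $P$ is *popular* once line 5 below has entered it in at least $s^2$ lists. Algorithm 1 is run at the start and after every $s$ deletions.

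**Algorithm 1** The Lists algorithm

```
1: for each chunk, in order, do
2:    collect the v whose cursor is at this chunk and whose list has ≤ s entries;
3:    for each batch of s such v (the last batch may be smaller) do
4:       test for an arc from the live non-popular nodes of the chunk to the batch;
5:       if there is one, inspect all these pairs and enter the in-neighbors found;
6:       advance the cursors of the batch;
7: for each v whose cursor has just passed the last chunk do
8:    compare v with all live popular nodes and enter the in-neighbors found;
```

**Lemma 3** *For any order of deletions, the list of $v$ is non-empty exactly when $v$ has a live in-neighbor. The total time is $\hat O(\ell^2/\beta^2)$.*

**Proof** After line 8, the list of $v$ contains all its live in-neighbors. Any $v$ that has not reached line 8 has more than $s$ entries after a run, so its list survives until the next run.

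There are $O(\ell/s)$ runs and $O(\ell/s)$ chunks, hence $O(\ell^2/s^2)$ incomplete batches. Each $v$ passes each chunk once, so the same bound holds for full batches. The tests therefore cost $\hat O(\ell^2s^{-\delta})$.

Line 5 enters a node at most $s^2+s$ times. So at most $2\ell s^2$ tests are positive, and they lead to at most $2\ell s^4\le2\ell^2/s$ inspections.

A list never holds more than $2s$ entries made by line 5. Thus at most $2\ell/s$ live nodes are popular at any time, and line 8 makes at most $2\ell^2/s$ comparisons in all. The remaining bookkeeping costs $\hat O(\ell^2/s)$. □

Applied to the reversed graph, with the unreached nodes as the live ones, Lemma 3 performs a graph search on $\ell$ nodes in time $\hat O(\ell^2/\beta^2)$. It also performs Dijkstra's algorithm when the lengths are on the nodes, because a node then receives its final distance when it is first reached.

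## 4 The Routing algorithm

**Definition 4** *A layout of depth $i$ on a node set $Z$ consists of a linear order of $Z$, a set $T\subseteq Z$ of terminals, a partition of $Z\setminus T$ into groups, and an interval $J(Q)\supseteq Q$ of the order for each group $Q$, such that:*

*a) no arc within $Z$ enters a group $Q$ from a node that comes after $J(Q)$;*

*b) each node lies in $J(Q)$ for at most $i$ groups $Q$.*

Intersecting everything with a subset of $Z$ gives a layout on that subset. For a node set $R$, put
$$\sigma(R)=\sum_Q\min\{c(Q\cap R),\,c(Q\setminus R)\}.$$

The input of the Routing algorithm is a layout of depth at most $\log m$, non-negative integer supplies and demands on $Z$, and an integer $t\ge\max\{1,c(T)\}$. The algorithm produces at most $t$ *links*. A link $(u,v)$ consumes one unit of supply at $u$ and one unit of demand at $v$; we allow $u=v$. Nodes with remaining supply are *open sources*, and nodes with remaining demand are *open sinks*. Put
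$$N=|Z|+w,\qquad L=70\kappa N\lceil\log m\rceil.$$

**Lengths.** A *step* is either an arc within $Z$ or a *jump* between two nodes of one group. Each node $v$ is a *resource* of size $\kappa c(v)$. If $v$ is in a group, it also has a *port* $\hat v$, a resource of size $c(v)$. An arc $(u,v)$ uses the resource $v$, and a jump $(u,v)$ uses $v$, $\hat u$ and $\hat v$.

Each resource has a length $\lambda$, initially $t/c(v)$ for both $v$ and $\hat v$. The length $\lambda(u,v)$ of a step is the sum of the lengths of its resources. Each node also has a *height* $h(v)$, a multiple of $\rho$ that is initially 0. Lengths and heights never decrease.

**Blocks.** Identify the nodes with their positions $0,\dots,|Z|-1$. For $\ell=w,2w,4w,\dots$, the blocks of size $\ell$ are the intervals $[k\ell,(k+1)\ell)$. We use two kinds of ordered pairs of blocks.

- A *near pair* consists of equal or adjacent blocks of size $w$. Its *grain* is $\rho$.
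- A *far pair* consists of blocks of size $\ell$ that are neither equal nor adjacent, but lie in equal or adjacent blocks of size $2\ell$. Its grain is $\ell$.

Each arc $(u,v)$ belongs to exactly one such pair. If that pair is far, its grain is at most $|u-v|$. Each block occurs in $O(1)$ pairs. For every pair $(P,P')$ and every multiple $\theta\in[0,L]$ of its grain, we keep the lists of Lemma 3 for $P'$, with live set $\{u\in P\mid h(u)\le\theta\}$.

**Tables.** A *window* is the union of two consecutive blocks of size $w$, the second possibly empty. Its *table* stores the distances $D(u,v)$ along steps inside the window, and one shortest path for each finite distance. It also stores a set of *hubs* meeting every stored path of at least $\beta$ steps. The greedy hitting set algorithm gives $O((w/\beta)\log m)$ hubs.

A table is built in time $\hat O(w^3)$, and is rebuilt whenever a length in its window changes. For each hub $z$, a heap maintains
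$$\eta(z)=\min_u\big(w\lceil h(u)/w\rceil+D(u,z)\big),$$
where $u$ ranges over the window.

**Supports.** A node $u$ *supports* $v$ in each of the following cases.

1. For some block pair, $u$ is on the list of $v$ for the largest multiple $\theta$ of the grain with $\theta\le h(v)-\lambda(v)$. If $\theta<0$, this list is taken to be empty.
2. There is a jump $(u,v)$ with $h(u)+\lambda(u,v)\le h(v)$.
3. The height $h(v)$ is a multiple of $w$, a hub $z$ of a window containing $v$ has $\eta(z)+D(z,v)\le h(v)$, and $u$ attains the minimum in $\eta(z)$.

Each case gives a walk from $u$ to $v$ of length at most $h(v)-h(u)$. In case 3 we exclude the empty walk: if $z=v$, the minimum is taken over $u\ne v$, which the heap also provides. Lengths are positive, so a support always has $h(u)\le h(v)-\rho$.

**Algorithm 2** The Routing algorithm

```
1: while there are fewer than t links and some open sink v₀ has h(v₀) ≤ L do
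2:    start a stack containing v₀;
3:    while the stack is non-empty and its top v is not an open source do
4:       if v has a support u then push u
5:       else increase h(v) by ρ and pop v;
6:    if the stack is non-empty then
7:       record the link from the top to v₀, and add the arcs of its walk to H;
8:       draw ξ uniformly from (0,1);
9:       double the length of each resource of size ≤ 1/ξ used by the walk;
```

Initially $H$ is empty. Line 9 doubles a length only once, even if the walk repeats the resource. Every recorded walk has length at most $L$, open sources have height 0, and no height exceeds $L+\rho$. Hitting long paths by hubs is an idea from [24], and a common random threshold for the updates is used in [8].

The *movement* of a path is the sum of $|u-v|$ over its steps $(u,v)$.

**Lemma 4** *At all times, a path of steps from $u$ to $v$ with length $\lambda_0$ and movement $M$ satisfies $h(v)\le h(u)+\lambda_0+7M+3w$.*

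**Proof** We first show that every step satisfies
$$h(v)\le h(u)+\lambda(u,v)+2g,\tag{2}$$
where $g$ is the grain for an arc and $g=\rho$ for a jump. Only an increase of $h(v)$ could destroy (2). Just before such an increase, $v$ has no support, so $h(u)>h(v)-\lambda(u,v)-g$. Since $\rho\le g$, inequality (2) is preserved.

Next we show that nodes of a common window satisfy
$$h(v)\le h(u)+D(u,v)+3w.\tag{3}$$
Let $u\ne v$ with $D(u,v)$ finite, and consider a moment when $h(v)$ is about to be raised from a multiple $\theta$ of $w$. If the stored path from $u$ to $v$ contains a hub, the failure of case 3 gives $\theta<h(u)+D(u,v)+w$. Otherwise the path has fewer than $\beta$ steps, all with $g=\rho$, and (2) gives $\theta\le h(u)+D(u,v)+2w$. The right-hand sides never decrease, and $h(v)\le\theta+w$ until the next such moment. This proves (3).

Now cut the given path greedily into maximal stretches whose positions differ by at most $w$. Each stretch lies in a window. A stretch together with the step following it has movement greater than $w$. So there are at most $M/w$ connecting steps and at most $M/w+1$ stretches. Apply (3) to the stretches and (2) to the connecting steps. The additive terms total at most
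$$3w(M/w+1)+2\rho M/w+2M\le7M+3w.\qquad\square$$

Define $\lambda'(v)=\lambda(v)+14|Z|$ for a terminal, and $\lambda'(v)=\lambda(v)+\lambda(\hat v)/\kappa$ for any other node. The $\lambda'$-length of a path is the sum of $\lambda'$ over its nodes other than the first.

**Lemma 5** *If Algorithm 2 stops with fewer than $t$ links, every path of arcs within $Z$ from an open source to an open sink has $\lambda'$-length greater than $L/2$.*

**Proof** Take a simple such path. In the counts below its first node is ignored.

Treat the groups one after another. If the current path has more than $2\kappa$ nodes of $Q$, choose a node with the shortest port among the first $\kappa$ of them, and likewise among the last $\kappa$. Replace the part between the two chosen nodes by a jump. The two ports have total length at most $\frac1\kappa\sum\lambda(\hat v)$, summed over the nodes of $Q$ on the original path. In the end, at most $2\kappa$ nodes of each group remain.

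By Definition 4a, a step entering $Q$ moves backward by at most $|J(Q)|$. A step entering a terminal moves backward by at most $|Z|$. If the original path has $a$ terminals, Definition 4b bounds the total backward movement by $(2\kappa\log m+a)|Z|$. Hence the new path has movement
$$M\le(1+4\kappa\log m+2a)|Z|.$$
Its length plus $14a|Z|$ is at most the $\lambda'$-length of the original path. By Lemma 4, the height of the sink is at most that $\lambda'$-length plus $35\kappa N\log m\le L/2$. But this height exceeds $L$. □

**Lemma 6** *Algorithm 2 runs in time $\hat O((|Z|+t)m/\beta)$.*

**Proof** Note that $L=\hat O(N)$.

*Lists.* There are $O(N/\ell)$ far pairs of size $\ell$, each with $O(L/\ell)$ thresholds. By Lemma 3 they cost $\hat O(N^2/\beta^2)$, summed over all $\ell$. There are $O(N/w)$ near pairs, each with $O(L/\rho)$ thresholds. They cost $\hat O(N^2/\beta)$.

*Tables.* A length starts at no less than $1/m$, and is doubled only when it is at most $L$. So there are $O(|Z|\log m)$ doublings. Each affects at most two windows, and all tables together cost $\hat O(|Z|w^3)$.

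*Supports.* There are $O(|Z|L/\rho)$ height increases, and a stack has $O(L/\rho)$ nodes. So a support is requested $O((|Z|+t)L/\rho)$ times. Case 1 needs $O(\log m)$ list lookups. Case 2 needs one heap per group, with keys $h(u)+\lambda(\hat u)$.

In case 3, a rejected hub stays rejected until $h(v)$ changes or the table is rebuilt, so the hubs are scanned with a cursor. Rescans after a rebuild are covered by the cost of the table. The other cursor moves, and the updates of the heaps for $\eta$, cost $\hat O(|Z|\cdot(L/w)\cdot(w/\beta))$.

*Recording a walk.* The walk is not expanded in full. A stored path is copied into $H$ only at its first use, which the cost of its table covers. Each stored path carries the minimum size of its resources, and line 9 opens it only if it contains a resource to be doubled. A resource lies in $O(w)$ of the supports of case 3 on the stack, since these end at distinct nodes of its windows. So line 9 costs $O(w^2)$ per doubling, apart from reading the stack.

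The total is $\hat O(N^2/\beta+|Z|w^3+(|Z|+t)N/\rho)$. The claim follows from $N^2\le2|Z|^2+2w^2$, $w^3\le m/\beta$ and $\rho\ge\beta$. □

**Theorem 1** *In expected time $\hat O((|Z|+t)m/\beta)$ one can compute at most $t$ links and a set $H$ of arcs within $Z$ with the following properties.*

*a) With probability at least $1-m^{-20}$, every node set $R$ is left by at most $\Lambda\big(\kappa\,c(\partial_HR)+\sigma(R)\big)$ links.*

*b) If there are fewer than $t$ links, one also obtains sets $R,X\subseteq Z$ such that $R$ contains all open sources and no open sink, every arc from $R$ to $Z\setminus R$ ends in $X$, and $c(X)\le t/K^2$.*

**Proof** Let $\Psi=\sum_e\operatorname{size}(e)\lambda(e)$, summed over the resources. Initially $\Psi\le2\kappa Nt$. A resource $e$ on a recorded walk is doubled with probability $1/\operatorname{size}(e)$, so each walk raises $\Psi$ by at most $L$ in expectation. Repeat Algorithm 2 from scratch until the total increase in a run is at most $2tL$. By Markov's inequality, at most two runs are expected.

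a) Fix a resource $e$. Let $U$ count the recorded walks that use it, and let $F$ count its doublings. Since $1-p/2\le\exp(-p/2)$, the quantity
$$2^{-F}\exp\big(U/(2\operatorname{size}(e))\big)$$
is a supermartingale with initial value 1. Moreover $2^F\le2Lm\le m^3$. So $U>\Lambda\operatorname{size}(e)$ has probability at most $m^{-32}$. With the stated probability, this happens for no resource in any run.

The walk of a link leaving $R$ either uses a node of $\partial_HR$, or jumps out of $R$ within some group $Q$. In the second case it uses a port in $Q\cap R$ and a port in $Q\setminus R$. The bounds on $U$ now give a).

b) Since $c(T)\le t$,
$$\sum_vc(v)\lambda'(v)\le\Psi/\kappa+14Nt\le16Nt+2tL/\kappa\le3tL/\kappa.$$
Compute the $\lambda'$-distances $d(v)$ from the open sources as in Section 3, with $\ell=N$. For $0\le\theta\le L/2$, put
$$R=\{v\mid d(v)\le\theta\},\qquad X=\{v\mid d(v)-\lambda'(v)\le\theta<d(v)\}.$$
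Every arc from $R$ to $Z\setminus R$ ends in $X$. By Lemma 5, $R$ contains no open sink. The average of $c(X)$ over $\theta$ is at most $6t/\kappa=t/K^2$, and the best $\theta$ is found by sorting. □

## 5 The Layout algorithm

Jumps are not arcs of $\Gamma$. To make Theorem 1a useful, we need a layout in which $\sigma(R)$ is bounded in terms of known arcs leaving $R$. We start with all nodes as terminals, and repeatedly move most of the terminal capacity into groups. The tool is the cut-matching game of Khandekar, Rao and Vazirani [15], in a directed form [16]. We include the analysis of the variant we need.

Consider a layout on all nodes, of depth $i\le\log m$, with $T\ne\emptyset$. Let $\mu$ be the largest power of two not exceeding $\max\{1,c(T)/(mK)\}$. Nodes with $c(v)<\mu$ are *light*; their total capacity is at most $c(T)/K$. Every terminal $v$ that is not light receives $c(v)/\mu$ *tokens*. There are at most $2mK\le m^2$ tokens.

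We maintain a sequence of *clusters* partitioning the nodes. The first consists of the light nodes and is final. Initially the other nodes form a second cluster. A cluster with at most one token is final as well.

To any other cluster $Z$, with $t$ tokens, we apply Algorithm 3. It calls Theorem 1 with parameter $t$, capacities $c/\mu$, and the old layout restricted to $Z$. Put $\alpha=80\ln m$ and $r=\lceil144\alpha\ln m\rceil$.

**Algorithm 3** The Layout algorithm (one cluster)

```
 1: G = G' = the identity matrix Id on the tokens of Z;
 2: repeat r times
 3:    draw a vector ζ of independent random signs, and sort the tokens by Gζ;
 4:    let A be the first ⌊t/2⌋ tokens and B the last ⌊t/2⌋;
 5:    route from A to B and from B to A, one unit per token;
 6:    if a call leaves more than t/K units of supply then
 7:       take its sets R and X, and mark the nodes of X;
 8:       replace Z in the sequence by Z\R followed by R, and stop;
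 9:    extend the links to a permutation π that exchanges A and B;
10:    G = (Id + Π)G/2;  G' = (Id + Π')G'/2;
11: declare Z final;
```

Links are assigned to tokens at their end nodes, each token being used at most once per call. If $t$ is odd, $\pi$ fixes the middle token. The matrix $\Pi$ has ones in the positions $(a,\pi(a))$. The matrix $\Pi'$ omits the pairs between $A$ and $B$ that are not links; there are at most $2t/K$ of these. Both $G$ and $G'$ are stored as products of sparse factors, so multiplication by a vector costs $\hat O(t)$.

In a final cluster, a token is *good* if its row sum and its column sum in $G'$ are both at least $3/4$. A sole token is good.

**Lemma 7** *A final cluster has at most $8rt/K$ tokens that are not good. Except with probability $m^{-20}$, a run that reaches line 11 has the following property: if a token set $Y$ contains at least $k$ good tokens and omits at least $k$ good tokens, then at least $2k/5$ links leave $Y$.*

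**Proof** All factors have row and column sums at most 1, and $0\le G'\le G$ entrywise. Each round adds at most $t/K$ to the sum of the entries of $G-G'$. As $G$ is doubly stochastic, at most $4rt/K$ rows and at most $4rt/K$ columns of $G'$ have sum below $3/4$.

We next show that $G$ becomes nearly uniform. For this purpose, continue a stopped run with arbitrary permutations exchanging $A$ and $B$. Let $G_a$ be row $a$ of $G$, and put $\Phi=\sum_a\|G_a-\mathbf 1/t\|^2$. By the parallelogram law, a round lowers $\Phi$ by $\frac14\sum_a\|G_a-G_{\pi(a)}\|^2$.

Put $x=G\zeta$, with mean $\bar x$. Since $\pi$ crosses the median of $x$, and the mean minimizes the sum of squared deviations,
$$\sum_a(x_a-x_{\pi(a)})^2\ge\sum_a(x_a-\bar x)^2.$$
The right-hand side is at most $t$ and has expectation $\Phi$. By Hoeffding's inequality, except with probability $m^{-36}$, all pairs satisfy $(x_a-x_{a'})^2\le\alpha\|G_a-G_{a'}\|^2$. The expected decrease of $\Phi$ is therefore at least $(\Phi-m^{-34})/(4\alpha)$.

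Initially $\Phi\le m^2$, so after $r$ rounds $E\Phi\le2m^{-34}$. By Markov's inequality, except with probability $m^{-20}$, we have $\Phi\le1/(100t^2)$. Then all entries of $G$ are at most $1.1/t$.

In that case, good tokens $a\in Y$ and $a'\notin Y$ satisfy
$$\sum_{z\notin Y}G'_{az}+\sum_{z\in Y}G'_{za'}\ \ge\ \sum_z\min\{G'_{az},G'_{za'}\}\ \ge\ \tfrac34+\tfrac34-1.1=\tfrac25.$$
Summing over $k$ disjoint pairs shows that the entries of $G'$ from $Y$ to its complement total at least $k/5$. For a product of non-negative matrices with row and column sums at most 1, this total is at most the sum of the corresponding totals of the factors. That sum is half the number of links leaving $Y$. □

**Theorem 2** *In expected time $\hat O(m^2/\beta)$ one can compute a layout on all nodes, without terminals and of depth at most $\log m$, together with a set $H$ of arcs. With probability at least $1-m^{-10}$, every node set $R$ satisfies $\sigma(R)\le m^{o(1)}c(\partial_HR)$.*

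**Proof** In one *stage* we apply Algorithm 3 until all clusters are final, and then form a new layout.

The new order concatenates the clusters, each in its old order. The new terminal set $T'$ consists of the light nodes, the marked nodes, and the old terminals of which fewer than half the tokens are good. Each final cluster $Z$ contributes the following groups, when non-empty:

- $(Q\cap Z)\setminus T'$ with interval $J(Q)\cap Z$, for each old group $Q$;
- $Q_Z=(T\cap Z)\setminus T'$ with interval $Z$.

An arc from a later cluster to an earlier one ends in a light or marked node. Hence this is a layout, of depth $i+1$.

*The terminals shrink.* Both parts of a split contain more than $t/K$ tokens, so the splitting has depth $O(K\log m)$. At each depth, the marked nodes have total capacity at most $c(T)/K^2$. Together with Lemma 7, this gives
$$c(T')=O\big(c(T)\log^2m/K\big)\le c(T)/\sqrt K.$$

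*The growth of $\sigma$.* Add to $H$ the arcs returned by the runs on final clusters. Let $\sigma_Z$ belong to the old layout restricted to $Z$, so that $\sum_Z\sigma_Z(R)\le\sigma(R)$. At least half the tokens of each node of $Q_Z$ are good. Lemma 7 and Theorem 1a, applied to the $2r$ calls on $Z$, therefore yield
$$\min\{c(Q_Z\cap R),c(Q_Z\setminus R)\}\le10r\Lambda\big(\kappa\,c(Z\cap\partial_HR)+\sigma_Z(R)\big).$$
The remnants of the old groups contribute at most $\sigma(R)$. So the new layout satisfies
$$\sigma'(R)\le O(\log^3m)\big(\sigma(R)+\kappa\,c(\partial_HR)\big).$$

Initially $\sigma=0$ and $c(T)\le m^2$. After $O(\sqrt{\log m})$ stages no terminal is left. As $\partial_HR$ only grows with $H$, at the end
$$\sigma(R)\le\kappa(\log m)^{O(\sqrt{\log m})}c(\partial_HR).$$
There are $\hat O(m)$ runs and calls in all, which gives the bound on the failure probability.

The clusters at one depth of the splitting are disjoint, and have $\hat O(m)$ nodes and tokens together. By Theorem 1 they cost $\hat O(m^2/\beta)$. The numbers of depths and stages are $m^{o(1)}$. □

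## 6 The Repair algorithm

We first extract a set of arcs that carries a substantial part of a maximum flow. Node capacities apply to sources and sinks as well, and arcs are uncapacitated.

**Lemma 8** *Let $\Gamma$ have at most $m$ nodes, tests as in (B), integer capacities between 1 and $m$, and disjoint sets of sources and sinks with maximum flow value $1\le k\le m$. In expected time $\hat O(m^2/\beta)$ one can compute a set $H$ of arcs that, with probability at least $1/2$, carries a flow of value $k/m^{o(1)}$.*

**Proof** Round the capacities down to powers of two. The maximum flow value becomes $k'\ge k/2$. Apply Theorem 2. Then apply Theorem 1 for every power of two $t\le m$, with supply $c(v)$ at each source and demand $c(v)$ at each sink. Let $H$ collect all arcs returned.

Consider the call with $t\le k'<2t$, and let $p$ be its number of links. If $p<t$, every source-sink path meets $X$, an exhausted source or an exhausted sink. Then $k'\le2p+t/K^2$. So $p\ge k'/4$, whether or not $p<t$.

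Let $Y$ be a node set of minimum capacity meeting all source-sink paths in $H$. Let $R$ be the set reachable from the sources in $H-Y$. It contains no sink, and $\partial_HR\subseteq Y$. Each link starts in $Y$ or leaves $R$. By Theorems 1a and 2,
$$p\le c(Y)+\Lambda\big(\kappa\,c(Y)+\sigma(R)\big)\le m^{o(1)}c(Y).$$
By the max-flow min-cut theorem, $H$ carries a flow of value $c(Y)$. □

A *packing* assigns non-negative integers to the edges of the conflict graph, so that the sum at each break is at most its weight. Its *value* is the total assigned, and an edge with a positive number is *used*. By the König–Egerváry theorem, the maximum value equals the minimum weight of a vertex cover. We call falling breaks *left* and rising breaks *right*.

Given a packing whose used edges form a forest, define a network $\Gamma$ with three kinds of nodes:

- a source for each unsaturated left break, with its remaining weight as capacity;
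- a sink for each unsaturated right break, likewise;
- a node for each used edge, with the number on that edge as capacity.

Capacities above $m$ are reduced to $m$. A source has only a left end, and a sink only a right end. There is an arc $(u,v)$ if the left end of $u$ conflicts with the right end of $v$.

This network has at most $2b\le m$ nodes and inherits the tests of (B). A flow in it augments the packing: the flow through each edge node is subtracted from that edge, and the flow on each arc is added to the corresponding conflict edge. Conversely, if the packing is $k\le m$ short of the maximum, its $k$ unit augmenting paths give a flow of value $k$ in $\Gamma$.

We use two published tools on explicit graphs with $e$ edges.

- An integral maximum flow, for capacities polynomial in $m$, can be found deterministically in time $(e+m)^{1+o(1)}$ [5].
- The used edges of a packing can be reduced to a forest in time $O((e+m)\log m)$, keeping the sum at each vertex. This is cycle canceling with dynamic trees [14, 21].

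Large weights are handled by bit scaling [11].

**Algorithm 4** The Repair algorithm

```
1: start with the zero packing;
2: for i = ⌊log W⌋ down to 0 do
3:    give each break the weight ⌊|Δ|/2^i⌋, and double the packing;
4:    while a search in Γ from the sources reaches a sink do
5:       compute H by Lemma 8;
6:       augment the packing by a maximum flow in H;
7:       reduce the used edges to a forest, and update Γ;
8: I = {left breaks that are ends of nodes reached in the last search}
       ∪ {right breaks that are not ends of such nodes};
9: return the labeling (1);
```

**Theorem 3** *Under (B), Algorithm 4 returns an optimal repair. Its expected running time is $\hat O(m^2/\beta)\log2W$.*

**Proof** Consider the last search. If a right break conflicts with the left end of a reached node, then all nodes with that right end are reached. At least one such node exists, since the break has positive weight. Hence $I$ is independent.

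Every left break outside $I$ is saturated, because all sources are reached. Every right break outside $I$ is saturated, because no sink is reached. A used edge whose right end is outside $I$ is itself reached, so its left end is in $I$. Thus the complement of $I$ is a vertex cover whose weight equals the value of the packing. So $I$ has maximum weight, and Lemma 1 applies. This argument does not depend on the random choices.

After line 3, a minimum cover for the previous weights has weight at most twice its previous weight plus $b$. So the doubled packing is at most $b\le m$ short of the maximum. With probability at least $1/2$, an iteration of the while loop removes a fraction $m^{-o(1)}$ of this deficit. Hence $m^{o(1)}$ iterations are expected for each $i$.

An iteration takes expected time $\hat O(m^2/\beta)$. For line 4 this follows from Section 3, and for line 5 from Lemma 8. For lines 6 and 7, note that $|H|$ is bounded by the time spent computing $H$.

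For line 9, apply Lemma 3 with $\ell=m$, with the falling breaks of $I$ as $P$, and with the pairs $(y,2)$, $y\in S$, as $Q$. Delete the breaks $(x,j)$ in increasing order of $j$. Then $f'(y)$ is the value of $j$ at the deletion that empties the list of $(y,2)$, or 1 if that list starts empty. □

## 7 The runtime complexity of optimal repair

Since $\beta=\Theta(m^{\delta/32})$, Lemma 2 and Theorem 3 give the main result.

**Theorem 4** *Consider $n$ instances with integer loss functions having $b$ breaks in total, each of weight at most $W$. A randomized algorithm that never errs finds an optimal repair*

*a) in expected time $(n+b)^{2-\delta/32+o(1)}\log2W$, for $\delta$-checkable data sets;*

*b) in expected time $(n+b)^{2-1/O(\log\gamma)}\log2W$, for data sets with at most $\gamma\log n$ numeric attributes, where $\gamma\ge2$ is constant.*

**Corollary 1** *Put $\tau=n^{2-\delta/32+o(1)}$ in case a) and $\tau=n^{2-1/O(\log\gamma)}$ in case b). The following can be computed in the stated expected times.*

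1. *A repair minimizing the total weight of the changed instances, for any number of classes, in time $\tau\log2W$.*
2. *For $C=n^{o(1)}$, an optimal repair for arbitrary losses, in time $\tau\log2W$.*
3. *For $C=n^{o(1)}$, a repair with the fewest changes that, among all such repairs, minimizes $\sum_x|f'(x)-f(x)|$, in time $\tau$.*
4. *For any $C\ge2$, an optimal repair for convex losses that can be evaluated in constant time, in time $\tau\log2W\log C$.*

**Proof** In 1 we have $b\le2n$, and in 2 we have $b\le nC$. For 3, apply 2 to the loss $|j-f(x)|$, increased by $nC$ whenever $j\ne f(x)$.

For 4 we use the threshold method of [13]. Fix $j$, and let $U$ be an upward closed set minimizing $\sum_{x\in U}\Delta(x,j)$. Let $U_i=\{x\mid g(x)\ge i\}$ for an optimal repair $g$. By the choice of $U$, the sum of $\Delta(\cdot,j)$ is non-negative on $U_i\setminus U$ and non-positive on $U\setminus U_i$. Replace $U_i$ by $U_i\cap U$ for $i>j$, by $U_i\cup U$ for $i<j$, and by $U$ for $i=j$. By convexity the loss does not increase. So $U$ may be restricted to labels at least $j$, and its complement to labels below $j$, and the two parts are then independent.

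Halving the label ranges in this way takes $\lceil\log C\rceil$ rounds. In each round the ranges of the parts are disjoint and consistent with $\le$. Give each instance only its break, if any, at the threshold of its own part. Every choice of upward closed sets within the parts is realized by a monotone labeling. Hence one application of Theorem 4, with $b\le n$, finds the sets $U$ for all parts. □

The saving in Theorem 4a is linear in $\delta$. For a general reduction, only the constant can be improved.

**Theorem 5** *Suppose an algorithm learns the order only through checks, pays $q^{2-\delta}$ for a check of $q$ instances, and always returns an optimal repair for the weighted 0/1 loss. Its worst-case expected cost is $\Omega(n^{2-\delta/2})$, even with two classes.*

**Proof** We use $2n$ instances. Let $x_1,\dots,x_n$ have label 2 and weight 1, and let $y_1,\dots,y_n$ have label 1 and weight $n+1$. Independently, each $x_i$ is isolated with probability $1/2$. Otherwise it lies below one uniformly chosen $y_j$, its partner. There are no other comparabilities. The unique optimal repair changes exactly those $x_i$ that have a partner.

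A check of $q$ instances asks whether a set of at most $q^2$ pairs $(x_i,y_j)$ contains a comparable pair. Unless the set contains a pair already known to be comparable, we answer by revealing its pairs one at a time, stopping at the first comparable one. Pairs whose status is already determined are skipped. This can only help the algorithm.

Each revealed pair is comparable with conditional probability at least $1/(2n)$. So the expected number of pairs revealed by the check is at most
$$\min\{q^2,2n\}\le q^{2-\delta}(2n)^{\delta/2}.$$
An algorithm that never errs cannot stop before all $n$ pairs of every isolated $x_i$ are revealed. These are $n^2/2$ pairs in expectation, so its expected cost is at least $n^2/\big(2(2n)^{\delta/2}\big)$. □

For comparison, the algorithms of [18, 20] are cubic in the worst case, and almost-linear flow on the explicit graph takes time $n^{2+o(1)}$. For polynomially bounded weights, Corollary 1 matches the latter exponent at $\delta=0$ and lowers it for every $\delta>0$.

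With $\gamma\log n$ attributes, the combinatorial range searching method of [6] saves $1/O(\gamma\log\gamma)$ in the exponent for the check alone. Theorem 4b gives exact weighted repair the exponentially larger saving $1/O(\log\gamma)$ of the algebraic check. Any asymptotically larger saving would also improve the bound of [1, 7] for orthogonal vectors. Indeed, give one set of Boolean vectors label 2, and the complements of the other set label 1. A change is needed exactly when an orthogonal pair exists.

For a fixed number of attributes, the sparse networks of [22, 23] remain faster than our algorithm.

## 8 Conclusion and future work

Whenever subsets of a data set can be checked for monotonicity in time polynomially below quadratic, the same is true of minimum-loss repair, measured in the number of instances and breaks and up to a factor logarithmic in the weights. The repair is exact, and the violation graph is never constructed. For a logarithmic number of attributes the result is unconditional.

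The hidden factors are large, and we make no claim of practical speed. The best saving attainable by a general error-free reduction lies between $\delta/32$ and $\delta/2$, and its value is open. We also do not know whether the randomization can be removed, or whether part 3 of Corollary 1 holds when the number of classes is comparable to $n$.

## References

[1] A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. In *SODA*, 2015.

[2] L. Beretta, V. Cohen-Addad, R. Jayaram, and E. Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. arXiv:2508.06774, 2025.

[3] A. Bernstein, J. Blikstad, J. Li, T. Saranurak, and T.-W. Tu. Combinatorial maximum flow via weighted push-relabel on shortcut graphs. arXiv:2510.17182, 2025.

[4] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS*, 2024.

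[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

[6] T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.

[7] T. M. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov–Smolensky. In *SODA*, 2016.

[8] C. Chekuri and K. Quanrud. Randomized MWU for positive LPs. In *SODA*, 2018.

[9] J. Chuzhoy and S. Khanna. Maximum bipartite matching in $n^{2+o(1)}$ time via a combinatorial algorithm. In *STOC*, 2024.

[10] A. Feelders. Monotone relabeling in ordinal classification. In *ICDM*, 2010.

[11] H. N. Gabow. Scaling algorithms for network problems. *Journal of Computer and System Sciences*, 31, 1985.

[12] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37, 2007.

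[13] D. S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16, 2003.

[14] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

[15] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56, 2009.

[16] A. Louis. Cut-matching games on directed graphs. arXiv:1010.1047, 2010.

[17] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22, 1976.

[18] W. Pijls and R. Potharst. Repairing non-monotone ordinal data sets by changing class labels. Econometric Institute Report EI 2014-29, Erasmus University Rotterdam, 2014.

[19] M. Rademaker, B. De Baets, and H. De Meyer. Loss optimal monotone relabeling of noisy multi-criteria data sets. *Information Sciences*, 179:4089–4096, 2009.

[20] M. Rademaker, B. De Baets, and H. De Meyer. Optimal monotone relabelling of partially non-monotone ordinal data. *Optimization Methods and Software*, 27(1):17–31, 2012.

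[21] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

[22] Q. F. Stout. $L_0$ isotonic regression with secondary objectives. arXiv:2106.00279, 2021.

[23] Q. F. Stout. $L_p$ isotonic regression algorithms using an $L_0$ approach. arXiv:2107.00251, 2021.

[24] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20, 1991.

[25] V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65, 2018.
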